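# The Optimal Accuracy of Residual-Shell Bounds for Ollivier–Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollivier–Ricci curvature (ORC) is defined through a Wasserstein distance, so every transport plan certifies a lower bound for it. Gu, Zhang and Sun [1] build such a plan one distance shell at a time. Their theorem allows any allocation within a shell, and their algorithm uses the greedy one. In this paper, we determine how accurate the best allocation rule can be. For $k$-hop random walks, we construct unweighted graphs on which every rule that settles each shell before reading the next overestimates the Wasserstein distance by a factor $(2-o(1))\log k/\log\log k$. This holds even with randomization and unlimited computation. We give a rule that attains the same factor, including the constant 2. We also determine the value of reading ahead: if shell $r$ may be settled after reading shell $k^{\gamma}r$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, the optimal factor tends to $2\lfloor1/\gamma\rfloor+1$. For 1-hop walks with laziness $\alpha$, the optimal worst-case additive error is exactly $(1-\alpha)/4$, while the greedy error can approach $1-\alpha$.

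## 1. Introduction

Ollivier–Ricci curvature [2] measures whether random walks started at the two ends of an edge are closer, in the Wasserstein distance $W_1$, than their starting points. Evaluating it means solving a transport problem for each edge, which has motivated a series of cheaper lower bounds. Jost and Liu [3] gave a bound in terms of degrees and triangles. Kang and Park [4] extended it and showed that their refined bound is optimal among those using the same three local statistics. Gu, Zhang and Sun [1] introduced the residual-shell (RS) bound, which also covers $k$-hop walks. It transports mass between pairs at distance $0,1,2,\dots$ in turn, never revises an allocation, and charges the remainder at the largest remaining distance.

The RS bound is accurate in the experiments of [1], but that paper gives no guarantee on its error. The greedy allocation is known to be fragile: on the examples of Reingold and Tarjan [5] (see also [6]), greedy matching loses a factor $2(3/2)^j-1$ among integer points of diameter $3^j$. However, the theorem of [1] permits arbitrary allocations. With all shells known in advance, one can allocate an optimal plan and lose nothing. For instance, Zhou and Jiao [7] show for non-lazy 1-hop walks that maximizing the shell masses lexicographically is optimal, and Micaletto [8] computes ORC exactly by a minimum cut. These results leave open how much error is due to greediness and how much is inherent in proceeding shell by shell.

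In this paper, we answer this question with matching lower and upper bounds.

- For $k$-hop walks, the best worst-case approximation factor for $W_1$ is $(2+o(1))\log k/\log\log k$. We also obtain the trade-off between this factor and the number of shells read ahead (Theorem 3.3).
- Every shell-by-shell rule returns bounds tending to $-\infty$ with $k$ on some edges of curvature at least $(1-\alpha)/2$ (Theorem 3.3).
- For 1-hop walks, the best worst-case additive error is exactly $(1-\alpha)/4$ (Theorem 4.1).

Our model is in the spirit of priority algorithms [9]. It differs from online metric matching, where points arrive over time: here all points and masses are known, and distances are revealed in increasing order. Our $k$-hop rule borrows from [10, 11] the idea of following a sequence of optimal partial matchings and shortcutting their differences. Our 1-hop rule adapts the use of a convex program to balance the first stage of a two-stage matching [12]; see [13] for the related batch-arrival model. To our knowledge, the construction of Section 3.1 and the sharp bounds are new.

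## 2. Preliminaries

**Graph theory.** Graphs are finite, simple and connected, and $d$ is the shortest-path distance with unit edge lengths. They are unweighted unless stated otherwise. We write $\mathcal N_k(x)=\{u:d(x,u)\le k\}$ and $[K]=\{1,\dots,K\}$. Logarithms are natural.

**Ollivier–Ricci curvature.** Let $P$ be the transition matrix of the simple random walk, and fix $\alpha\in[0,1)$. For an edge $xy$, following [1], put
$$\mu=\alpha\delta_x+(1-\alpha)P^k(x,\cdot),\qquad \nu=\alpha\delta_y+(1-\alpha)P^k(y,\cdot).$$
These measures live on $X=\mathcal N_k(x)$ and $Y=\mathcal N_k(y)$, and $d\le D:=2k+1$ on $X\times Y$.

A *partial plan* is a nonnegative function $\gamma$ on $X\times Y$ whose marginals are at most $\mu$ and $\nu$. Its *residuals* are $\mu$ and $\nu$ minus these marginals. Its mass is $|\gamma|=\sum\gamma(u,v)$ and its cost is $c(\gamma)=\sum d(u,v)\gamma(u,v)$. A partial plan of mass one is a coupling. The Wasserstein distance $W=W_1(\mu,\nu)$ is the least cost of a coupling, and the curvature of $xy$ is $\kappa=1-W$.

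**Residual-shell bounds.** The $r$-th shell is $E_r=\{(u,v)\in X\times Y:d(u,v)=r\}$. Let $f=f^{(0)}+\dots+f^{(l)}$ be a partial plan, with each $f^{(r)}\ge0$ supported on $E_r$. Let $\bar r$ be the largest distance between the supports of its two residuals, or $0$ if they vanish. Completing $f$ to a coupling gives the bound of [1, Theorem 3.1]:
$$W\le U:=c(f)+\bar r\,(1-|f|),\qquad \kappa\ge\kappa_{\rm RS}:=1-U .$$

**Definition 2.1 (Shell rule).** Let $\Lambda\ge1$ be an integer. A *shell rule with look-ahead $\Lambda$* treats $r=0,1,2,\dots$ in turn. At step $r$ it chooses $f^{(r)}$, and decides whether to stop, using only $x,y,X,Y,\mu,\nu$, the shells $E_0,\dots,E_{\Lambda r}$, and its own random bits. The value $\bar r$ is supplied for free at the end.

There is no restriction on running time, and allocations may be fractional or non-maximal. The algorithm of [1] is a shell rule with $\Lambda=1$, for any depth $l$ and any scanning order based on these data.

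Let $\rho(k,\Lambda)$ be the infimum of all $C$ such that some rule with look-ahead $\Lambda$ satisfies $\mathbb E\,U\le CW$ on every edge of every graph.

## 3. Bounds for $k$-Hop Curvature

### 3.1. Graphs that are hard for every rule

The idea is to hide a translation of a high-dimensional box. One short move performs all $n$ components of the translation at once, so the optimal plan is cheap. A shell rule learns the components at $n$ widely separated distances, and must pay for each of them separately.

Fix integers $n,\Lambda,q\ge1$ and $h\ge7$. For $j\in[n]$, set
$$B=n\Lambda h^2,\qquad L_j=B^j,\qquad \tau_j=h^2B^{j-1},\qquad s_j=\Lambda\tau_j=L_j/n .$$
Let $K$ and $M$ be large integers. For each $\sigma\in[K]^n$ we construct a graph $G_\sigma$.

**The core.** Let $Q=[K]\times\prod_{j=1}^n[L_j]^K$. A point $z\in Q$ has a *copy index* $z_0$ and $n$ blocks of coordinates $(z_{j,i})_{i\in[K]}$. For $\iota\in[K]^n$, let $e_\iota$ be the vector equal to 1 in the $n$ coordinates $(j,\iota_j)$ and 0 elsewhere. For each $z\in Q$, create two *core nodes*, a source $z^+$ and a sink $z^-$. Whenever $z$ and $z+e_\iota$ lie in $Q$, join $z^+$ to $(z+e_\iota)^-$ by a new path of length $h$, called a *link*. The core does not depend on $\sigma$.

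**The levels.** For $j\in[n]$, define
$$A_j=\{z\in Q: z_{j,\sigma_j}=1,\ z_{i,\sigma_i}\ne1\text{ for all }i<j\},$$
$$A'_j=\{z\in Q: z_{j,\sigma_j}=L_j,\ z_{i,\sigma_i}\ne L_i\text{ for all }i<j\}.$$
The sets $A_j$ partition $\{z\in Q:z-e_\sigma\notin Q\}$, and the sets $A_j'$ partition $\{z\in Q:z+e_\sigma\notin Q\}$. Both $A_j$ and $A'_j$ have
$$N_j=|Q|\,L_j^{-1}\prod_{i<j}(1-L_i^{-1})$$
elements, whatever $\sigma$ is.

Create $N_j$ sources and $N_j$ sinks *of level $j$*. Attach a pendant path of length $s_j$, called a *$j$-stub*, to each of them and to every core node. In lexicographic order, pair the level-$j$ sources with the nodes $z^-$ for $z\in A_j$, and the level-$j$ sinks with the nodes $z^+$ for $z\in A_j'$. In each pair, join the far ends of the two $j$-stubs by an edge, called a *$j$-switch*. The $j$-switches depend only on $\sigma_1,\dots,\sigma_j$.

The *position* of a core node $z^\pm$, and of any level node paired with it, is $z$. The total number of sources, and of sinks, is
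$$N=(1+\beta)|Q|,\qquad \beta=1-\prod_{j=1}^n(1-L_j^{-1})\le\frac1{B-1}\le\frac1h .$$
Each copy index occurs in the positions of exactly $N/K$ sources.

**The spokes.** Add an edge $xy$ and $(q-1)N$ *neutral* nodes. Join $x$ to every source and every neutral node by a separate new path of length $k$, called a *spoke*. Join $y$ in the same way to every sink and every neutral node. Call the resulting graph $H_\sigma$.

Finally, for $1\le i\le k$, replace the $i$-th node of each spoke by a class of $M^i$ mutually non-adjacent vertices. All other nodes remain single vertices. Replace each edge by the complete bipartite graph between the corresponding classes. This is $G_\sigma$. Distances between vertices of different classes are those of $H_\sigma$, and vertices inherit the positions of their nodes. The vertex set and all edges other than switches are independent of $\sigma$.

**Theorem 3.1 (Lower bound for all shell rules).** *Suppose that $k\ge4h(n\Lambda h^2)^n$. If $K$ and $M$ are sufficiently large, then in every $G_\sigma$,*
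$$W\le\alpha+(1-\alpha)\frac{h+6}{q}. \tag{1}$$
*Moreover, for every shell rule with look-ahead $\Lambda$, there is a $\sigma$ such that in $G_\sigma$,*
$$\mathbb E\,U\ge(2n+1)(1-\alpha)\frac{h-6}{q}. \tag{2}$$

*Proof.* We take $\sigma$ uniformly at random. It suffices to prove (2) for deterministic rules with the expectation taken over $\sigma$, since we can then average over the random bits.

*Step 1: The random-walk measures.* On a spoke, a vertex in the $i$-th class with $1\le i<k$ has $M^{i+1}$ outer and $M^{i-1}$ inner neighbors. Each of $x,y$ has $qNM$ outer neighbors and one other neighbor. Hence a walk from $x$ or $y$ moves outward $k$ times with the same probability $p\ge1-k/M$.

It follows that $\mu$ is the sum of three parts:

- the atom $\alpha\delta_x$;
- mass $(1-\alpha)p/(qN)$ spread uniformly on each source class and each neutral class;
- a remainder of mass $\eta=(1-\alpha)(1-p)\le k/M$.

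The remainder gives no mass to sources, because a source is reached from $x$ in $k$ steps only along its own spoke. The same description holds for $\nu$, with $y$ and the sinks. Let $T^+$ and $T^-$ be the sets of source and sink vertices, and put
$$\omega=\mu(T^+)=\nu(T^-)=(1-\alpha)p/q .$$

*Step 2: A cheap coupling.* Match $z^+$ to $(z+e_\sigma)^-$ whenever $z+e_\sigma\in Q$, and match each level node to the core node paired with it. This is a perfect matching of sources to sinks. Its average length is at most
$$h+\sum_{j=1}^n\frac{2(2s_j+1)}{L_j}\le h+5 .$$
Use this matching on $T^+\times T^-$, send $\alpha$ from $x$ to $y$, leave the neutral mass in place, and couple the remainders arbitrarily. This gives $W\le\alpha+\omega(h+5)+D\eta$, which proves (1) for large $M$.

*Step 3: Reduction to short source–sink pairs.* Let $f$ be the partial plan produced by the rule. Let $\pi'$ be its restriction to the pairs in $T^+\times T^-$ at distance less than $k$. Choose $\pi''\ge0$ so that $\pi=\pi'+\pi''$ has marginals $\mu|_{T^+}$ and $\nu|_{T^-}$. We claim that
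$$c(\pi')+k|\pi''|\le U+k(\eta+1/K). \tag{3}$$

The mass $|\pi''|$ of $T^+$ unused by $\pi'$ has three parts. The first is moved by $f$ over distance at least $k$, and contributes at least $k$ per unit to $U$.

The second is moved by $f$ over distance less than $k$ to vertices outside $T^-$. These vertices are neither $y$ nor neutral, so this part has mass at most $\eta$.

The third stays in the residual. If $\bar r\ge k$, it also contributes at least $k$ per unit to $U$. If $\bar r<k$, any two residual source vertices are at distance less than $2k$. Sources with different copy indices are at distance at least $2k$, since a path between them traverses two spokes. The third part then has mass at most $1/K$. This proves (3).

*Step 4: A quantity common to all couplings.* For $(u,v)\in T^+\times T^-$ with positions $z,z'$, define
$$\Delta_j(u,v)=2h\,(z'_{j,\sigma_j}-z_{j,\sigma_j}),\qquad \Gamma=h+\sum_{j=1}^n\Delta_j .$$
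The function $\Gamma$ is a function of $u$ plus a function of $v$. Thus $\sum\Gamma\pi$ depends only on the marginals of $\pi$, and we may evaluate it on the matching of Step 2. A fraction $(1-\beta)/(1+\beta)\ge1-2/h$ of those pairs have every $\Delta_j=2h$, and the others have every $\Delta_j=0$. Therefore
$$\sum\Gamma\pi\ge\omega(2n+1)(h-2). \tag{4}$$

*Step 5: Comparison with distance.* Every pair satisfies $\Delta_j\le2hL_j$, so
$$\Gamma\le 2h\sum_{j=0}^nB^j\le4hB^n\le k. \tag{5}$$

Now let $d=d(u,v)<k$. A shortest path between the corresponding nodes of $H_\sigma$ uses no spoke. It contains a whole link or a whole stub, so $d\ge h$. Once the spokes are removed, stubs and switches form pendant paths, so the path passes between core nodes only along links. Suppose it uses $\ell\le d/h$ links. These alternately add and subtract a vector of the form $e_\iota$ from the position. Consequently, for each $j$,
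$$\Delta_j\le h(\ell+1)\le d+h,\qquad \sum_{i=1}^K|z'_{j,i}-z_{j,i}|\le \ell\le d/h. \tag{6}$$

If $d\ge\tau_1$, let $j$ be the largest index with $\tau_j\le d$. Then
$$h+\sum_{i\le j}\Delta_i\le d+2h\sum_{i=0}^{j-1}B^i\le d+4hB^{j-1}\le(1+4/h)\,d .$$
If $d<\tau_1$, we use $h\le d$ instead. In both cases,
$$\Gamma\le(1+4/h)\,d+\sum_{j:\ d<\tau_j}\Delta_j. \tag{7}$$

*Step 6: Early shells cannot anticipate $\sigma_j$.* Fix $j$ and condition on $\sigma_1,\dots,\sigma_{j-1}$. Only switches of levels at least $j$ remain undetermined, and their endpoints are at distance at least $k+s_j$ from $\{x,y\}$. Hence, for $s<s_j$, the subgraph induced by the vertices within distance $k+s$ of $\{x,y\}$ is determined. This subgraph determines $X,Y,\mu,\nu$ and $E_0,\dots,E_s$.

Since $s_j=\Lambda\tau_j$, the restriction of $\pi'$ to distances less than $\tau_j$ is also determined. Its pairs involve only core nodes and nodes of levels below $j$, whose positions are determined as well. The index $\sigma_j$ is still uniform on $[K]$. By the second inequality in (6), the conditional mean of $\Delta_j(u,v)$ on each such pair is at most $2d(u,v)/K$. Thus
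$$\mathbb E\sum_{d(u,v)<\tau_j}\Delta_j(u,v)\,\pi'(u,v)\le\frac2K\,\mathbb E\,c(\pi'). \tag{8}$$

*Step 7: Conclusion.* In (4), apply (7) to $\pi'$ and (5) to $\pi''$. Taking expectations and using (8) and (3), we obtain
$$\omega(2n+1)(h-2)\le\Big(1+\frac4h+\frac{2n}K\Big)\Big(\mathbb E\,U+k\eta+\frac kK\Big).$$
As $K,M\to\infty$, we have $\omega\to(1-\alpha)/q$ and $\eta\to0$. Since $(h-2)/(1+4/h)>h-6$, inequality (2) holds for all large $K$ and $M$, uniformly over rules. ∎

Step 6 proves more than Definition 2.1 requires. The theorem remains true if, at step $r$, the rule sees the entire subgraph within distance $k+\Lambda r$ of the edge.

### 3.2. A rule that matches the lower bound

The rule runs the greedy allocation on *active* masses $a$ and $b$. At a few checkpoints, it withdraws some active mass and reserves it for pairs in the current or later shells. The reservations are guided by optimal partial plans.

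In this subsection, $B\ge2$ and $n\ge0$ are any integers with $\Lambda B^n\ge D$. Put $\lambda_j=\Lambda B^j$ for $0\le j\le n$. Let $\gamma_j$ be a partial plan between the original measures $\mu,\nu$ that minimizes
$$c(\gamma)+\lambda_j(1-|\gamma|). \tag{9}$$
A minimizer uses no pair longer than $\lambda_j$, so it can be chosen at step $B^j$. For $j=n$ we choose an optimal coupling, which minimizes (9) because $\lambda_n\ge D$. Set $\gamma_{-1}=0$.

Regard $X$ and $Y$ as disjoint sets, so that $d$ is a pseudometric on $Z=X\sqcup Y$. A *flow* is a nonnegative function $\psi$ on $Z\times Z$. Its cost is $c(\psi)=\sum d(u,v)\psi(u,v)$, its reversal is $\psi^{\top}(u,v)=\psi(v,u)$, and its divergence $\operatorname{div}\psi$ is outflow minus inflow.

To *shortcut* a flow, decompose it into cycles and into paths from points of positive divergence to points of negative divergence. Then discard the cycles and replace each path by its pair of endpoints. This preserves the divergence, does not increase the cost, and leaves no point with both inflow and outflow. It requires no knowledge of $d$.

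> **Algorithm 1. Shell allocation with reservations**
>
> Initialize $a\gets\mu$, $b\gets\nu$, a flow $\psi\gets0$, and a reserved plan $\zeta\gets0$.
>
> For $r=0,1,\dots,\max\{D,B^n\}$:
>
> 1. If $r=B^j$ for some $0\le j\le n$:
>    - replace $\psi$ by the shortcut of $\psi+\gamma_j+\gamma_{j-1}^{\top}$;
>    - let $\zeta_j$ be the restriction of $\psi$ to $X\times Y$;
>    - subtract $\zeta_j$ from $\psi$, add it to $\zeta$, and subtract its marginals from $a$ and $b$.
> 2. For each $(u,v)\in E_r$, in any fixed order:
>    - set $g(u,v)\gets\min\{a(u),b(v)\}$;
>    - subtract $g(u,v)$ from $a(u)$ and $b(v)$, and add it to $\psi(v,u)$;
>    - output $f^{(r)}(u,v)=g(u,v)+\zeta(u,v)$.

**Theorem 3.2 (Guarantee for the reservation rule).** *Algorithm 1 is a deterministic shell rule with look-ahead $\Lambda$. It leaves no residual and satisfies*
$$U\le\Big(2n+1+\frac{4B}\Lambda\Big)W .$$

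*Proof.* Let $a_j^*,b_j^*$ be the residuals of $\gamma_j$, and put $\varepsilon_j=1-|\gamma_j|$.

*Step 1: The invariant.* If $\gamma_j$ is the most recently inserted plan, starting with $j=-1$, then
$$\operatorname{div}\psi=a-a_j^*\ \text{ on }X,\qquad \operatorname{div}\psi=b_j^*-b\ \text{ on }Y. \tag{10}$$
Initially both sides vanish. Adding $\gamma_j+\gamma_{j-1}^\top$ accounts for the change from $(a^*_{j-1},b^*_{j-1})$ to $(a^*_j,b^*_j)$. A greedy allocation or a reservation of mass $t$ on $(u,v)$ lowers both sides by $t$ at $u$ and raises both sides by $t$ at $v$.

*Step 2: Feasibility.* After shortcutting, the outflow at $u\in X$ is $(a(u)-a_j^*(u))_+\le a(u)$. Likewise, the inflow at $v\in Y$ is $(b(v)-b_j^*(v))_+\le b(v)$. Hence $\zeta_j$ fits within the active masses.

Active masses never increase, and the greedy step exhausts one end of each pair that it scans. Every pair used by $\zeta_j$ therefore has distance at least $B^j$. Its shell has not yet been settled, so the reservation is output when that shell is reached.

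Once $\zeta_j$ is removed, $\psi$ carries nothing from $X$ to $Y$. Summing (10) over $X$ shows that the active mass then satisfies
$$\sum_{u\in X}a(u)\le\varepsilon_j. \tag{11}$$
Since $\varepsilon_n=0$, the output $g+\zeta$ is a coupling, and $U=c(g)+c(\zeta)$.

*Step 3: Cost of the greedy allocations.* Let $\Phi_j$ be the minimum in (9), and set $\lambda_{-1}=\Phi_{-1}=0$. Testing (9) on an optimal coupling gives $c(\gamma_j)\le\Phi_j\le W$. Testing $\gamma_j$ at the penalty $\lambda_{j-1}$ gives
$$\Phi_j-\Phi_{j-1}\ge(\lambda_j-\lambda_{j-1})\varepsilon_j\ge\lambda_j\varepsilon_j/2 .$$
Hence $\sum_j\lambda_j\varepsilon_j\le2W$. By (11), the greedy steps move mass at most $\varepsilon_j$ in the shells $B^j\le r<B^{j+1}$. Shell 0 is free, so
$$c(g)\le\sum_{j=0}^{n-1}B^{j+1}\varepsilon_j\le\frac{2B}\Lambda W .$$

*Step 4: Cost of the reservations.* All reserved mass is taken out of $\psi$, and shortcutting does not increase cost. Thus $c(\zeta)$ is at most the total cost ever added to $\psi$:
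$$c(\zeta)\le c(g)+\sum_{j=0}^n\big(c(\gamma_j)+c(\gamma_{j-1})\big)\le c(g)+(2n+1)W .$$
Adding $c(g)$ and applying Step 3 completes the proof. ∎

The proof uses only the triangle inequality and the fact that distances on $X\times Y$ are integers in $[0,D]$. It therefore also covers the weighted walks of [1], and non-adjacent $x,y$ with $D=2k+d(x,y)$.

### 3.3. The optimal factor

**Theorem 3.3 (Optimal accuracy of shell rules).** *Fix $\alpha\in[0,1)$, let $k\to\infty$, and let $\Lambda=\Lambda(k)$.*

*(a) If $\log\Lambda=o(\log k)$, then*
$$\rho(k,\Lambda)=(2+o(1))\frac{\log k}{\log(\Lambda\log k)} .$$
*In particular, $\rho(k,1)=(2+o(1))\log k/\log\log k$.*

*(b) If $n\ge1$ is fixed, $\Lambda^n=o(k)$ and $k=o(\Lambda^{n+1})$, then $\rho(k,\Lambda)\to2n+1$.*

*(c) For every rule with $\Lambda=1$, there is an edge of an unweighted graph with*
$$\kappa\ge\frac{1-\alpha}2\qquad\text{and}\qquad \mathbb E\,\kappa_{\rm RS}\le-(1-\alpha-o(1))\frac{\log k}{\log\log k}.$$

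*Proof.* (a) Put $\xi=\log(\Lambda\log k)$ and $n_*=(\log k)/\xi$. Both tend to infinity. For the lower bound, take
$$q=1,\qquad h=\lceil\xi\rceil,\qquad n=\Big\lfloor\frac{\log k-\log(4h)}{\xi+2\log h}\Big\rfloor=(1-o(1))n_* .$$
Since $n\le\log k$, we have $\log(n\Lambda h^2)\le\xi+2\log h$, so Theorem 3.1 applies. As $h\to\infty$, dividing (2) by (1) gives $\rho\ge(2-o(1))n_*$.

For the upper bound, apply Theorem 3.2 with $B=\lceil e^\xi/\xi^2\rceil$ and $n=\lceil\log D/\log B\rceil$. Then $n=(1+o(1))n_*$ and $B/\Lambda\le n_*/\xi+1=o(n_*)$.

(b) Since $\Lambda^n=o(k)$, Theorem 3.1 applies with $q=1$ and $h\to\infty$ sufficiently slowly. It gives $\rho\ge2n+1-o(1)$. For the reverse inequality, use Theorem 3.2 with $B=\max\{2,\lceil(D/\Lambda)^{1/n}\rceil\}=o(\Lambda)$.

(c) Use $h$ and $n$ from the lower bound in (a), with $\Lambda=1$ and $q=2(h+6)$. The two claims follow from (1) and (2). ∎

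For $\Lambda=\lceil k^\gamma\rceil$ with $0<\gamma<1$ and $1/\gamma$ not an integer, part (b) gives the limit $2\lfloor1/\gamma\rfloor+1$. Also, by Theorem 3.1 with $n=1$, any look-ahead $\Lambda=o(k)$ loses a factor at least $3-o(1)$.

## 4. Bounds for 1-Hop Curvature

Most comparisons in [1] concern $k=1$ and the additive gap $\kappa-\kappa_{\rm RS}=U-W$. Here the difficulty is that shell 1 must be settled without knowing which pairs lie at distance 2. Our rule spreads the unmatched mass evenly, using the functions
$$\varphi(t)=\max\{1/8,\ 7/8-t\},\qquad\Psi(t)=\int_0^t\varphi(s)\,ds .$$
For $s,t\in[0,1]$,
$$1-\min\{s,t\}\le\varphi(s)+\varphi(t),\qquad t\varphi(t)\le\frac{2-t}8. \tag{12}$$
The first inequality is immediate. The second follows from $t\le1$ and $(2t-1)^2\ge0$.

The rule matches all common mass in shell 0. In shell 1, it first sends as much mass as possible, say $e$, from $x$ to $y$. Let $a,b$ be the measures that remain. They have disjoint supports and a common mass $S$. Put $w=a+b$.

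Let $\mathcal F$ be the polytope of partial plans between $a$ and $b$ that are supported on $E_1$ and have the maximum possible mass $m_1$. For $f\in\mathcal F$ and $w(z)>0$, let $t_f(z)$ be the fraction of $w(z)$ that $f$ leaves unused. The rule allocates a plan $f\in\mathcal F$ maximizing
$$\sum_z w(z)\Psi(t_f(z)).$$
It then allocates the maximum possible mass $m_2$ in shell 2 and stops.

**Theorem 4.1 (Optimal 1-hop gap).** *Let $k=\Lambda=1$. The rule above satisfies $\kappa-\kappa_{\rm RS}\le(1-\alpha)/4$ on every edge of every unweighted graph. No shell rule, even a randomized one, guarantees a smaller constant in expectation.*

*Proof.* Steps 1–3 prove the guarantee, and Step 4 proves its optimality.

*Step 1: The initial allocations lose nothing.* By Kantorovich duality, $W$ is the optimal cost between $(\mu-\nu)_+$ and $(\nu-\mu)_+$. Among the optimal couplings of these measures, choose $\pi$ with $\pi(x,y)$ largest. Suppose that $\pi(x,y)<e$. Then $\pi(x,v)>0$ and $\pi(u,y)>0$ for some $u,v\notin\{x,y\}$, with $u\sim x$ and $v\sim y$.

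The function $\mu-\nu$ is constant on the common neighbors of $x$ and $y$, so $u$ and $v$ cannot both be common neighbors. Thus one of $d(x,v)$ and $d(u,y)$ equals 2, and
$$1+d(u,v)\le2+\min\{d(x,v),d(u,y)\}\le d(x,v)+d(u,y).$$
Moving mass from these two pairs to $(x,y)$ and $(u,v)$ contradicts the choice of $\pi$.

Hence $W-e$ is the optimal cost between $a$ and $b$. Moreover $S\le1-\alpha$, because one of the atoms $\mu(x)=\alpha$ and $\nu(y)=\alpha$ has been used up.

*Step 2: Comparison with an optimal plan.* Let $f^*$ and $g^*$ be the parts on $E_1$ and $E_2$ of an optimal coupling of $a$ and $b$. All distances are at most 3, so
$$W-e=3S-2|f^*|-|g^*|,\qquad U-e\le3S-2m_1-m_2 .$$
By augmenting paths, there is $\tilde f\in\mathcal F$ whose marginals dominate those of $f^*$. Removing mass at most $2(m_1-|f^*|)$ from $g^*$ gives $\tilde g$ such that $\tilde f+\tilde g$ is a partial plan between $a$ and $b$. It follows that $U-W\le|\tilde g|-m_2$.

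*Step 3: Balancing.* Write $t=t_f$ and $\tilde t=t_{\tilde f}$. The plan $\min\{t(u),t(v)\}\,\tilde g(u,v)$ fits within the mass left by $f$, so its mass is at most $m_2$. By (12), and because the marginals of $\tilde g$ are at most $w\tilde t$,
$$U-W\le\sum_{u,v}\tilde g(u,v)\big(\varphi(t(u))+\varphi(t(v))\big)\le\sum_z w\,\tilde t\,\varphi(t).$$
The first-order optimality condition for $f$ in the direction $\tilde f-f$ reads $\sum_z w\,\varphi(t)(\tilde t-t)\le0$. Using (12) again,
$$U-W\le\sum_z w\,t\,\varphi(t)\le\frac18\Big(\sum_{t(z)>0}w+\sum_{t(z)>0}w\,(1-t)\Big).$$
The last sum is the mass of $f$ incident to unsaturated vertices. Since $f$ has maximum mass, the other end of each such pair is saturated. This sum is therefore at most $\sum_{t(z)=0}w$, and
$$U-W\le 2S/8\le(1-\alpha)/4 .$$

*Step 4: Two indistinguishable graphs.* Start with an edge $xy$. For each $i\in[N]$, add neighbors $u_i^0,u_i^1$ of $x$, neighbors $v_i,v_i'$ of $y$, and the edges $u_i^0v_i$ and $u_i^1v_i$. For $\sigma\in\{0,1\}$, obtain $G_\sigma$ by joining each $u_i^\sigma$ to $v_i'$ through a new vertex $z_i$. The measures and the shells $E_0,E_1$ do not depend on $\sigma$.

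Put $p=(1-\alpha)/(2N+1)$. Send $u_i^{1-\sigma}$ to $v_i$, $u_i^\sigma$ to $v_i'$, $x$ to $y$, and $y$ to $x$. This gives $W\le\alpha+p+3Np$.

Define $F$ to be 3 on the $u_i^{1-\sigma}$; 2 on $x$, the $u_i^\sigma$ and the $v_i$; 1 on $y$ and the $z_i$; and 0 on the $v_i'$. Then $F$ is 1-Lipschitz, and
$$\sum F\,(\mu-\nu)=\alpha-p+3Np\ge W-2p .$$

Complete the allocation of any rule to a coupling, charging $\bar r$ per unit on the residual part. Each unit sent from $u$ to $v$ is charged at least $F(u)-F(v)$. A unit arriving at $v_i$ is charged at least 1 more than this, unless it comes from $u_i^{1-\sigma}$ and is charged exactly 1.

In the residual part, this exception can occur for at most one $i$, because $d(u_j^{1-\sigma},v_i)\ge2$ for $j\ne i$. Therefore
$$U\ge W-2p+(N-1)p-\sum_i f^{(1)}(u_i^{1-\sigma},v_i).$$
The allocation $f^{(1)}$ does not depend on $\sigma$, so the last sum averages to at most $Np/2$ over the two values of $\sigma$. For one of them, the expected gap is at least $(N/2-3)p$. This tends to $(1-\alpha)/4$ as $N\to\infty$. ∎

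The greedy allocation can lose four times as much. In the graph of Step 4, delete the $z_i$ and join $u_i^1$ directly to $v_i'$. Then $W\le|\alpha-p|+2Np$. Suppose that shell 1 is scanned starting with the pairs $(u_i^1,v_i)$, $(x,y)$ and $(y,x)$. Only the $u_i^0$ and the $v_j'$ retain mass, and they are at distance 3 from one another. Hence $U=|\alpha-p|+4Np$, and the gap is at least $2Np\to1-\alpha$. At the value $\alpha=0.4$ used in [1], the greedy gap can thus approach $0.6$, while the optimal guarantee is $0.15$.

## 5. Concluding Remarks

We determined the best worst-case accuracy of a residual-shell bound built shell by shell. It is a factor $(2+o(1))\log k/\log\log k$ in $W_1$ for $k$-hop walks, and an additive error $(1-\alpha)/4$ for 1-hop walks.

These results concern irrevocable allocation rather than running time. Algorithm 1 solves several partial transport problems, and we do not claim that it is faster than exact computation. The graphs of Theorem 3.1 are very large and have very large degrees, so they are consistent with the small errors observed in [1]. It remains open whether the optimal factor can be attained at the speed of the greedy scan, and whether it is smaller on graphs of bounded degree.
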